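# On the Dominant Absorption Sets of a Reed–Solomon-Based LDPC Code

Claude

*Autonomous unpublished manuscript*

**Abstract**—It is shown, without computer search, that the dominant absorption sets of an explicit $384\times2048$ parity-check matrix are $(8,8)$ sets, that they share one topology, and that there are $14{,}272$ of them. Schlegel and Zhang obtained this theorem for the IEEE 802.3an code by case analysis and search. A power-sum argument shows that each such set is a coset of a three-dimensional binary subspace, and the cosets are then counted by hand. The matrix is reconstructed from their published data. Four of its 32 block parameters are inferred and have not been compared with the standard. The count and the topology use these four values, while the coset structure and the non-existence results do not.

**Index Terms**—absorption sets, BCH bound, LDPC codes.

## I. Summary

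Iterative decoders fail at high signal-to-noise ratios on small subgraphs, which Richardson called trapping sets [2]. For certain structured codes the most harmful of these are the absorption sets of [3]. Schlegel and Zhang [1] determined the dominant ones for the Reed–Solomon-based code [4] of IEEE 802.3an. They eliminate degree sequences case by case for sizes five to eight, and search the matrix for each surviving topology. The search for the one $(8,8)$ topology that occurs took about ninety minutes. Their enumeration is extended in [5], and general exhaustive algorithms are available [6]. Algebraic treatments of individual configurations exist for array codes [7] and for transversal-design codes of column weight three and four [8].

In this paper we regard variable nodes as linear polynomials and study their power sums. This removes both the case analysis and the graph search. The remaining count concerns affine subspaces of a 32-element set, and it is printed in full. We obtain [1, Theorem 5], together with the dominance of the $(8,8)$ sets, for the matrix of Section II. Section IV explains how that matrix was reconstructed. The exclusion of $(6,10)$ and $(6,12)$ sets, an intermediate step in [1], is not needed and is not reproved.

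Two of the tools are classical: the BCH bound [9], and Rédei's device of treating the slope as an indeterminate [10]. Our cosets are closely related to translation arcs [11], and Lemma 3 resembles the classification of small hyperfocused arcs [12], [13]. No result of these papers or of [1] is assumed in the proofs.

## II. Background

**Definition 1.** For a set $A$ of variable nodes, let $b(A)$ count the checks joined to $A$ an odd number of times. It is an $(a,b)$ *absorption set* if $|A|=a>0$, $b(A)=b$, and a strict majority of the checks at each node of $A$ are joined to $A$ an even number of times. Following [1], it is *dominant* if there is no $(a',b')$ absorption set with $a'<a$ and $b'/a'\le b/a$, and none with $a'=a$ and $b'<b$.

Let $F=\mathrm{GF}(64)$ with $\alpha^6=\alpha+1$. We write $\sum c_i\alpha^i$ as the integer $\sum c_i2^i$, so addition is bitwise. The powers $\alpha^k$ are:

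```
k =  0..20:  1  2  4  8 16 32  3  6 12 24 48 35  5 10 20 40 19 38 15 30 60
k = 21..41: 59 53 41 17 34  7 14 28 56 51 37  9 18 36 11 22 44 27 54 47 29
k = 42..62: 58 55 45 25 50 39 13 26 52 43 21 42 23 46 31 62 63 61 57 49 33
```

Subspaces, dimensions and spans $\langle\cdot\rangle$ are over $\mathrm{GF}(2)$. A *flat* is a coset of a subspace.

**Definition 2.** Let $\mathcal P$ be the set of polynomials $p=y+xT$ with $x,y\in F$, and call $x$ the *abscissa* of $p$. The set of *slopes* is $S=\{0,1,2,4,8,16\}$. Put

$$
\begin{aligned}
X=\{&0,55,35,56,61,5,38,7,59,29,17,36,47,1,8,62,\\
&27,26,50,16,58,22,44,3,39,12,28,37,18,46,32,2\}.
\end{aligned}
$$

The matrix $\mathbf H$ has a variable node for each $p\in\mathcal P$ with abscissa in $X$, and a check for each $(s,c)\in S\times F$. They are joined when $p(s)=c$.

For any $A\subseteq\mathcal P$, let $O_s(A)$ be the set of values that $p(s)$ takes an odd number of times as $p$ runs through $A$. Then

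$$b(A)=\sum_{s\in S}|O_s(A)|,\qquad |O_s(A)|\equiv|A|\pmod 2.$$

**Definition 3.** A *cube* is a coset $A$ of a three-dimensional subspace $D\subseteq\mathcal P$. Its *slopes* are those $s\in S$ that are roots of nonzero members of $D$.

If $s$ is a slope of the cube, then $O_s(A)$ is empty. Otherwise evaluation at $s$ is injective on $A$, and $|O_s(A)|=8$. Hence a cube of variable nodes with exactly five slopes is an $(8,8)$ absorption set.

## III. Finding the Dominant Sets

### A. Power Sums

For a finite subset $B$ of a field of characteristic two, put $P_k(B)=\sum_{\beta\in B}\beta^k$. We use the BCH bound in the following form, both in $F$ and in $F(T)$.

**Lemma 1.** *If $B$ is nonempty, $|B|$ is even, and $P_1(B)=P_3(B)=\dots=P_{2t-1}(B)=0$, then $|B|\ge2t+2$.*

*Proof:* Since $P_0=0$ and $P_{2k}=P_k^2$, all of $P_0,\dots,P_{2t}$ vanish. If $|B|\le2t$, the nonsingular Vandermonde matrix of $B$ would annihilate the all-one vector. ∎

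**Claim 1.** *Any five slopes include four whose cross-ratio*

$$\kappa=\frac{(s_1+s_2)(s_3+s_4)}{(s_1+s_3)(s_2+s_4)}$$

*satisfies $\kappa^3\ne1$ and $\kappa^7\ne1$.*

*Proof:* They include $(0,1,2,4)$, $(0,4,8,16)$ or $(1,2,8,16)$. The cross-ratios are $\alpha^{-6}$, $\alpha^{-6}$ and $\alpha^{13}$. ∎

**Lemma 2.** *If $A\subseteq\mathcal P$ has even size and $b(A)\le8$, then at least five of the sets $O_s(A)$ are empty, and $P_1(A)=P_3(A)=P_5(A)=0$.*

*Proof:* The polynomial $P_k(A)$ has degree at most $k$, and its value at $s$ is $P_k(O_s)$. It therefore vanishes at every slope for which $O_s$ is empty.

Each nonempty $O_s$ has at least two elements, so at least two of the six are empty. Hence $P_1(A)=0$.

By Lemma 1, each nonempty $O_s$ now has at least four elements, so at least four are empty. Hence $P_3(A)=0$.

By Lemma 1 again, each nonempty $O_s$ has at least six elements, so at least five are empty. Choose four of these five slopes by Claim 1.

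The polynomial $P_5(A)=\sum(y^4+x^4T^4)(y+xT)$ involves only $1,T,T^4,T^5$. Let $M$ and $N$ be the numerator and denominator of $\kappa$. Laplace expansion along the first two columns gives

$$\det\,(1,\ s_i,\ s_i^4,\ s_i^5)_{i=1}^4=MN^4+NM^4=MN^4(1+\kappa^3)\ne0.$$

Hence $P_5(A)=0$. ∎

### B. Cubes

**Lemma 3.** *If $A\subseteq\mathcal P$ is nonempty, has even size at most eight, and satisfies $b(A)\le8$, then $A$ is a cube with at least five slopes.*

*Proof:* See Appendix A. ∎

Such cubes have a normal form. A *type* $\tau$ consists of an omitted slope $e$, a second slope $s$, and a pairing $s_1s_2|s_3s_4$ of the other four. There are $6\cdot5\cdot3=90$ types. Put

$$r=\frac{s+s_1}{s_1+s_2},\qquad r'=\frac{s+s_3}{s_3+s_4},$$

$$D_\tau=\langle\,T+s,\ r(T+s_2),\ r'(T+s_4)\,\rangle,\qquad U_\tau=\langle1,r,r'\rangle. \tag{1}$$

We have $(T+s)+r(T+s_2)=(r+1)(T+s_1)$, and likewise for $r'$. So $D_\tau$ depends only on $\tau$, and it has nonzero members with roots $s,s_1,\dots,s_4$. In particular it has dimension three. Its abscissas form $U_\tau$, of dimension two or three.

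**Definition 4.** Let $U\subseteq F$ be a subspace of dimension two or three. Place the logarithms of its nonzero elements in increasing order around $\mathbb Z_{63}$. The *signature* of $U$, and of its cosets, is the lexicographically least triple $i.j.l$ of consecutive gaps.

Four distinct nonzero elements span a three-dimensional space, so in either dimension $U$ is a multiple of $\langle1,\alpha^i,\alpha^{i+j},\alpha^{i+j+l}\rangle$. Two subspaces therefore have the same signature exactly when they differ by a factor $\lambda\in F^*$. As $3$ and $7$ are prime, $\lambda$ is unique unless all gaps are equal.

Table I evaluates (1), with $\Pi_j$ denoting the signature of $\langle1,\alpha^j\rangle$. For example, $s=0$, $e=2$ and the pairing $1,16|4,8$ give $U_\tau=\langle1,54,62\rangle$. Its logarithms are $0,3,32,39,43,57,58$, and the gaps starting at $57$ give the signature 1.5.3.

**Table I. Signatures of $U_\tau$.** With the four remaining slopes in increasing order, the three entries of a cell pair the first with the second, third and fourth, respectively.

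| | $e=0$ | $e=1$ | $e=2$ | $e=4$ | $e=8$ | $e=16$ |
|---|---|---|---|---|---|---|
| $s=0$ | — | $\Pi_1$, $\Pi_2$, 1.5.31 | 1.1.4, 2.10.18, 1.5.3 | $\Pi_1$, $\Pi_3$, 2.2.8 | 1.1.4, 2.10.18, 1.5.3 | $\Pi_1$, $\Pi_2$, 1.5.31 |
| $s=1$ | 1.3.2, 1.5.2, 2.10.18 | — | 1.5.8, 1.2.3, 4.4.16 | 1.3.2, 1.5.3, 1.5.31 | 1.1.4, 2.10.7, 1.5.15 | 1.1.4, 1.5.2, 1.5.4 |
| $s=2$ | 1.5.4, 2.10.7, 1.5.4 | 1.1.4, 1.5.2, 1.5.4 | — | 1.3.2, 1.5.8, 3.14.15 | 1.5.13, 1.5.4, 1.2.3 | 1.1.4, 1.5.3, 1.3.2 |
| $s=4$ | 1.1.4, 1.1.4, 1.1.4 | 1.1.4, 1.5.3, 1.3.2 | 1.2.3, 1.5.8, 2.7.3 | — | 2.10.3, 1.5.9, 1.5.4 | 1.5.2, 1.5.16, 1.1.4 |
| $s=8$ | 1.2.3, 4.4.16, 1.5.2 | 1.5.2, 1.5.16, 1.1.4 | 1.5.3, 1.5.2, 1.5.15 | 1.5.3, 1.5.4, 1.5.2 | — | 1.2.3, 1.3.2, 1.1.4 |
| $s=16$ | 1.5.2, 1.3.2, 3.14.15 | 1.2.3, 1.3.2, 1.1.4 | 1.3.2, 2.2.8, 1.1.4 | 4.4.16, 3.14.15, 1.5.2 | 2.10.18, 1.5.4, 1.5.9 | — |

The *topology* of a set is the graph in which two of its nodes are adjacent when they share a check. Let $\Gamma$ be $K_8$ with the edges of two vertex-disjoint 4-cycles deleted. This is the graph of [1, Fig. 22(b)].

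**Lemma 4.** *No cube has six slopes. A cube with five slopes is a coset of $\lambda D_\tau$ for some $\lambda\in F^*$ and some type $\tau$. Unless $U_\tau$ has signature 1.1.4, the pair $(\lambda,\tau)$ is unique, no check meets the cube more than twice, and the topology is $\Gamma$.*

*Proof:* See Appendix B. ∎

### C. Sets with $a\le8$

The next theorem does not depend on $X$.

**Theorem 5.** *Let $A\subseteq\mathcal P$ have size $a$. If $a\in\{2,4,6\}$, then $b(A)\ge10$. If $a\in\{3,5,7\}$, then $b(A)\ge12$. If $a=8$, then $b(A)\ge8$, with equality exactly for the cubes with five slopes.*

*Proof:* The number $b(A)$ is always even, so Lemmas 3 and 4 settle even $a$.

Let $a$ be odd and suppose $b(A)\le10$. The six numbers $|O_s(A)|$ are odd, so at least four equal $1$ and none exceeds $5$. Put $z=P_1(A)$ and form the symmetric difference $A'=A\triangle\{z\}$. Then $O_s(A')=O_s(A)\triangle\{z(s)\}$.

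Since $z(s)$ is the sum of $O_s(A)$, every singleton $O_s(A)$ becomes empty. Thus $b(A')\le10-4+2=8$, and every $|O_s(A')|$ is at most $6$. By Lemmas 3 and 4, $A'$ is a cube with exactly five slopes. Then some $|O_s(A')|$ equals $8$, a contradiction. ∎

### D. The $(8,8)$ Sets

**Claim 2.** *The set $X$ contains $54$, $59$ and $64$ flats of signatures $\Pi_1$, $\Pi_2$ and $\Pi_3$. For the other signatures in Table I, its flats are counted in Table II. Signatures not shown there, including 1.1.4, do not occur.*

*Proof:* See Appendix C. ∎

**Table II. Three-dimensional flats that contribute to the count.**

| Signature | 1.2.3 | 1.5.2 | 1.5.13 | 1.5.15 | 1.5.16 | 2.2.8 | 2.7.3 | 2.10.18 |
|---|---|---|---|---|---|---|---|---|
| Flats in $X$ | 2 | 1 | 1 | 3 | 2 | 2 | 2 | 3 |
| Types in Table I | 6 | 10 | 1 | 2 | 2 | 2 | 1 | 4 |

**Theorem 6.** *The matrix $\mathbf H$ of Definition 2 has exactly $14{,}272$ absorption sets with parameters $(8,8)$. They are dominant, no check meets any of them more than twice, and each has topology $\Gamma$.*

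*Proof:* By Theorem 5, these sets are the five-slope cubes with abscissas in $X$, and they are dominant. No flat in $X$ has signature 1.1.4. So Lemma 4 gives the assertions about checks and topology, and it assigns to each set a unique pair $(\lambda,\tau)$.

Fix $\tau$ and a flat $\Phi\subseteq X$ with the signature of $U_\tau$. No signature in Table I has all gaps equal, so $\Phi$ is a coset of $\lambda U_\tau$ for exactly one $\lambda$. The $64|\Phi|$ nodes with abscissas in $\Phi$ split into $8|\Phi|$ cosets of $\lambda D_\tau$, each of them an $(8,8)$ set.

The signatures $\Pi_1,\Pi_2,\Pi_3$ belong to $3$, $2$ and $1$ types. The total is therefore

$$32\,(3\cdot54+2\cdot59+64)+64\,(12+10+1+6+4+4+2+12)=11{,}008+3{,}264=14{,}272.\qquad∎$$

## IV. Numerical Verification

This section relates $\mathbf H$ to the IEEE 802.3an matrix. The proofs do not depend on it.

In the construction of [4], each block of 64 columns has a single abscissa. Definition 2 lists $X$ in the order of the blocks $0,\dots,31$. In the numbering of [1], row $64i+k$ is the check $(s,c)$ where $s$ is the $i$th slope, counted from zero, and $c=\alpha^k$ for $1\le k\le63$, or $c=0$ for $k=0$. For example, column 109 has rows $56,79,174,199,300,349$, and is the polynomial $\alpha^{56}+\alpha^{43}T$. The columns printed in [1] give the slopes and 28 of the abscissas in this way.

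No column of blocks 6, 10, 15 or 23 is printed there. Their abscissas $38,17,62,3$ were found by fitting the node multiplicities of [1, Table II]. By the proof of Theorem 6, a node with abscissa $x$ lies in

$$m(x)=\#\{(\lambda,\tau):\lambda\in F^*,\ x+\lambda U_\tau\subseteq X\}$$

of the $(8,8)$ sets. The four values reproduce the multiplicities of all 28 known blocks exactly. They also give $m=54,60,62,59$, which are the four remaining entries of that table. Evaluating $8\sum_{x\in X}m(x)$ checks the total without using signatures.

We have not compared these four values with the matrix file of the standard. The comparison needs four entries: in blocks 6, 10, 15 and 23, the column through row 0 should pass through row 81, 88, 121 and 70, respectively. Theorem 6 is proved for $\mathbf H$, and its application to the standard is subject to this identification.

## V. Conclusion

Three power sums and one cross-ratio condition force every $(8,8)$ absorption set of $\mathbf H$ to be a cube. This explains the symmetry observed in [1], and it reduces the multiplicity to a count of flats among 32 field elements.

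## Appendix A: Proof of Lemma 3

By Lemma 2, $P_1(A)=P_3(A)=P_5(A)=0$ and five of the sets $O_s$ are empty. Lemma 1, applied in $F(T)$, gives $|A|=8$.

Let $D$ be the span of the differences of members of $A$. Summation maps the seven-dimensional space of even subsets of $A$ onto $D$, with $A$ itself in the kernel. So $\dim D\le6$.

Suppose $\dim D=6$. Choose $s_1,\dots,s_4$ by Claim 1 among the slopes with empty $O_s$, and put

$$E_i=\{\lambda\in F:\lambda(T+s_i)\in D\}.$$

The members of $A$ take at most four values at $s_i$, so the space $D(s_i)$ of values of $D$ has dimension at most three. The kernel of this evaluation is $(T+s_i)E_i$, so $\dim E_i\ge3$. For $i\ne j$ the inclusion $(s_i+s_j)E_i\subseteq D(s_j)$ is therefore an equality of three-dimensional spaces. Taking $j=2$ and $j=3$ gives

$$(s_1+s_2)E_1=(s_2+s_4)E_4,\qquad(s_1+s_3)E_1=(s_3+s_4)E_4.$$

Thus $\kappa E_1=E_1$. Multiplying together the seven nonzero elements gives $\kappa^7=1$, a contradiction.

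Hence $\dim D\le5$, and some even subset other than $\emptyset$ and $A$ has sum zero. So does its complement. Two distinct elements cannot sum to zero, so both subsets have size four. They are therefore cosets of two-dimensional subspaces $W$ and $W'$.

Since $P_0,P_1,P_2,P_4$ vanish on $W$, expanding $(p+w)^k$ gives $P_k(p+W)=P_k(W)$ for $k=1,3,5$. The same holds for $W'$. Consequently

$$P_k(W\triangle W')=P_k(A)=0\qquad(k=1,3,5).$$

The set $W\triangle W'$ has even size at most six, so Lemma 1 forces $W=W'$. Thus $A$ is a union of two cosets of $W$, which is a cube. The five empty sets $O_s$ give five slopes. ∎

## Appendix B: Proof of Lemma 4

Let the cube be a coset of $D$ with at least five slopes. Call five nonzero members of $D$ a *frame* if their roots are five distinct slopes.

*1) Normal form.* Given a frame, let $w,w'$ be the other two nonzero members of $D$. Their sum $t=\lambda(T+s)$ lies in the frame. The rest of the frame consists of two pairs $\{u,u+t\}$ and $\{v,v+t\}$.

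Let $u$ and $u+t$ have roots $s_2$ and $s_1$. Then $u(s_1)=t(s_1)$, so $u=\lambda r(T+s_2)$. The same argument applies to $v$, and hence $D=\lambda D_\tau$. Conversely, every such representation arises in this way from the frame displayed after (1), multiplied by $\lambda$. All representations of $D$ have the same signature, namely that of its space of abscissas.

*2) Six slopes.* Suppose six nonzero members of $D$ have the six slopes as roots, and let $w$ be the seventh. Let $t$ be the one of the six with root $0$, and let $e$ be the root of $t+w$.

Omitting $t+w$ from the six leaves a frame whose type lies in cell $(0,e)$ of Table I. Omitting $t$ leaves one whose type lies in cell $(e,0)$. For each of the five values of $e$, these two cells have no signature in common. This is a contradiction.

*3) A repeated slope.* Suppose two nonzero members of $D$ share a root $s\in S$. They span a two-dimensional subspace $W$, and the four members outside $W$ must supply the other four slopes. Each of the three nonzero $t\in W$ completes these four to a frame, and the three frames give the three different pairings. One cell of Table I then has three equal entries. The only such cell is $(4,0)$, whose signature is 1.1.4.

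*4) The remaining case.* Exactly five nonzero members of $D$ have a root in $S$, one for each slope. The frame, and with it $(\lambda,\tau)$, is unique. Evaluation at any $s\in S$ has a kernel of size at most two on $D$, so no check meets the cube more than twice.

A node $p$ is adjacent to all other nodes of the cube except $p+w$ and $p+w'$. The missing edges form a 4-cycle on each of the two cosets of $\langle w,w'\rangle$. The topology is $\Gamma$. ∎

## Appendix C: Proof of Claim 2

For $j=1,\dots,4$ we list all cosets of $\langle\alpha^k,\alpha^{k+j}\rangle$ contained in $X$, for $0\le k\le62$. To form the lists, sort the 496 pairs of $X$ by their sums. Such a coset consists of two pairs of sum $\alpha^k$ that differ by $\alpha^{k+j}$. The entry `k:x` records a coset by its least element $x$, and commas separate cosets with the same $k$.

For example, the pairs of sum $\alpha^{13}=10$ are

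$$\{2,8\},\{16,26\},\{17,27\},\{22,28\},\{36,46\},\{37,47\},\{38,44\},\{50,56\},\{55,61\}.$$

Adding $\alpha^{14}=20$ matches $\{2,8\}$ with $\{22,28\}$ and $\{38,44\}$ with $\{50,56\}$, and no others. This gives the entry `13:2,38` for $j=1$.

```
j = 1 (54 cosets)
0:0,36  1:1  5:0  6:32,56  7:16  8:35  9:8  11:0  12:50  13:2,38
16:2,8  18:3,35  19:2  20:27  22:7  24:1  25:2  28:0  29:22  31:18
32:37  33:8  34:3  35:7  36:0  37:0  38:1  39:8  40:0,12  41:0,1,7
44:3  45:5,8  46:8  47:16  48:1  51:5  52:5  53:5  54:1  56:5
57:16,26  58:5  59:3  62:26

j = 2 (59 cosets)
1:36  3:18  4:1  5:3,27  6:32  7:3,32,35  8:16  9:3,5  10:2  11:17
12:35  13:16  14:2  17:2,3,5  19:3,5  20:18  22:7  23:7  24:0  25:2
26:0  28:1  29:0  30:1  31:0  32:1  33:3  34:0  35:3  37:8,12
39:12  40:8  41:12  42:1  45:3  46:5,17  47:0,7  49:12  51:16  52:5
55:0  56:5  57:0,17  58:1,26  59:17  60:2  62:5

j = 3 (64 cosets)
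0:38  1:0  2:3  3:36  5:0  6:32,37  7:16  8:0,17  9:32,35  10:2,22
11:5  13:2,36  14:5,8  15:7  16:5  17:1  18:3  19:8  20:7  21:12
22:7  25:12  26:2,27  28:1  31:0,2  32:37  34:0  36:12  37:0,17
38:1,32,35  39:22  43:0  44:2,16  45:5,35  46:8,12  47:3  48:5,17
49:7  50:12  51:7  54:5,12  55:1  56:5  57:26  59:7  60:2,28  62:1

j = 4 (59 cosets)
0:0  1:5  2:32  4:0  5:3,5  7:3,27  8:50  9:2,37  10:2,8  11:7
13:2,17  14:35  15:8,12  16:1  17:0,1  18:7  19:5,12  20:1  21:5  22:17
24:1  28:39  30:1  33:0,3  34:1,7  35:17  37:12  38:1,7  39:16  40:1
41:35  42:0  43:0  45:36  47:16  48:5  50:12  53:5  54:7  56:2,3
57:3,18  58:2,5  59:26  60:1  61:18
```

The first three lists give the counts for $\Pi_1,\Pi_2,\Pi_3$.

Every other signature in Table I begins with some $j\le4$. A flat with such a signature is the union of two cosets in list $j$ with the same $k$. We write `k:x,x'` for this flat, which is $x+\langle\alpha^k,\alpha^{k+j},x+x'\rangle$. Table III records each union once, under the first list in which it appears. List 4 gives no new flat.

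**Table III. Unions of two parallel cosets.** The first number of the signature identifies the list.

| Signature | Flats |
|---|---|
| 1.2.3 | `6:32,56`; `45:5,8` |
| 1.5.2 | `41:0,7` |
| 1.5.11 | `0:0,36`; `40:0,12` |
| 1.5.13 | `57:16,26` |
| 1.5.15 | `13:2,38`; `16:2,8`; `41:1,7` |
| 1.5.16 | `18:3,35`; `41:0,1` |
| 2.2.8 | `5:3,27` = `7:3,35` = `17:3,5`; `7:3,32` = `9:3,5` = `19:3,5` |
| 2.7.3 | `17:2,5`; `37:8,12` |
| 2.10.18 | `17:2,3`; `57:0,17`; `58:1,26` |
| 3.11.14 | `44:2,16`; `54:5,12` |

The signatures 1.5.11 and 3.11.14 are absent from Table I. The other rows give Table II. ∎
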